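\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\LL}{\mathrm L}
\newcommand{\es}{\varnothing}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\sd}{\mathbin{\triangle}}
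\renewcommand{\subset}{\subseteq}

\begin{document}

\title[Universality of the Hodge-Theoretic Shapley Value]
{Universality of the Hodge-Theoretic Shapley Value above the Bond Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hodge-theoretic Shapley value pays each of $n$ players her expected contribution along a random walk on the hypercube of coalitions. We show that this value survives independent random restrictions on the walk. Give the transitions i.i.d.\ weights in $\{0\}\cup[1,\Lambda]$, positive with probability $p\ge c/n$, where $c>1$ and $\Lambda$ are fixed. Fix a game and a coalition, and condition on the coalition being reachable. For large $n$, the payoff of a player whose marginal contributions are bounded by one has mean square deviation at most $(\log n)^C/(pn^2)$ from its unrestricted value. At the grand coalition we thus recover the Shapley value, even for $p=c/n$ with $1<c<e$, when with high probability no ordering in Shapley's formula is feasible. In weighted majority games with relative quota bounded away from $0$ and $1$, the expected total error of all players tends to zero. The mean square rate is optimal up to logarithms for $p\le1/2$, and convergence fails for $p=c/n$ with $c<1$.
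\end{abstract}

\maketitle

\noindent\emph{Keywords: Shapley value, restricted cooperation, Hodge theory, Poisson's equation, path integral, hypercube percolation, homogenization}

\noindent\emph{JEL classification: C71. MSC2020 Classification: 91A12, 60K37, 60K35, 05C80}

\section{Introduction}

The value of \citet{shapley1953} averages a player's marginal contribution over the orders in which the grand coalition can be assembled. \citet{stern2019} extended it to all coalitions by solving a Poisson's equation on the hypercube. \citet{lim2021} characterized this extension by five axioms. He also identified it with a player's expected contribution along a random walk in which players both join and leave.

These foundations assume a perfectly regular environment, where every entry and exit is possible and all are equally likely. Actual coalition formation meets obstacles that vary from one coalition to the next. For this reason Stern and Tettenhorst also defined their value on weighted and restricted coalition graphs, and \citet{lim2022} extended the path integral to general networks. Positive weights that are invariant under all permutations of the players still give the Shapley value at the grand coalition \citep[Corollary 4.2]{stern2019}. Other weights need not. In the three-player glove game, halving a single weight moves a payoff from $2/3$ to $13/17$ \citep[Example 4.5]{stern2019}.

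This raises a question about the claim that the Hodge-theoretic value is canonical. Does it describe only the symmetric walk, or does it also emerge from irregular processes? If it does, how much of the coalition graph can be removed before it is lost?

We answer these questions for independent random restrictions on the transitions. Suppose that each transition is available with probability $p$, and that the available ones carry random weights in a fixed positive range. The game is arbitrary but does not depend on these choices. We prove that (1) if $pn\ge c>1$, then a player's payoff at a given reachable coalition approaches its unrestricted value, relative to her largest marginal contribution; (2) for monotone games whose worth is not created at the very beginning or end of a random ordering, the whole allocation at the grand coalition converges in $\ell^1$; and (3) convergence fails if $pn=c<1$. A bounded mean number of options at each coalition is therefore enough. The freedom to leave is essential here: for $pn=c\in(1,e)$, with high probability the grand coalition cannot be reached by entries alone.

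Mathematically, these are quantitative homogenization results. Such results are known on lattices of fixed dimension \citep{gloria2011}, including their supercritical percolation clusters \citep{armstrong2018}. From the former work we take the idea of bounding the variance of a corrector through its sensitivity to single edges. Here the dimension grows, and the source of the equation is arbitrary. The giant component of the percolated hypercube was found by \citet{ajtai1982}. For $p=c/n$, \citet{erde2023} proved that its mixing time is polynomial, and \citet{anastos2025} determined the order. Mixing alone bounds the error in the value only by a positive power of $n$. Our main step is to relabel the players along the later part of the walk. This gains a factor of nearly $n$, and it can be repeated.

Section \ref{review} recalls the Shapley value and its Hodge-theoretic extension. Section \ref{model} introduces random coalition graphs. Section \ref{universal} states the two convergence theorems, and Section \ref{sharp} shows that the rate and the threshold are sharp. Section \ref{conclusion} concludes. The proofs are collected in Section \ref{proofs}.

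\section{Review of the Shapley value and its Hodge-theoretic extension}\label{review}

Let $N=\{1,\dots,n\}$, and let $\cG_N$ be the set of games $v:2^N\to\R$ with $v(\es)=0$. If $S_i^\sigma$ is the set of predecessors of $i$ in an ordering $\sigma$, the Shapley value is
\begin{equation}\label{shapley}
\phi_i(v)=\frac1{n!}\sum_\sigma\big(v(S_i^\sigma\cup\{i\})-v(S_i^\sigma)\big).
\end{equation}

The coalition graph $G=(\cV,\cE)$ has vertex set $\cV=2^N$, with $S\sim T$ when $S$ and $T$ differ in one player. For $S\sim T$, put $\p_iv(S,T)=v(T)-v(S)$ if that player is $i$, and $\p_iv(S,T)=0$ otherwise. Thus $\|\p_iv\|_\infty$ is the largest absolute marginal contribution of $i$. The Hodge-theoretic value $\Phi$ is defined by $\Phi_i(v,\es)=0$ and
\begin{equation}\label{poisson}
\sum_{T\sim S}\big(\Phi_i(v,S)-\Phi_i(v,T)-\p_iv(T,S)\big)=0\qquad\text{for all }S\subset N.
\end{equation}
\citet{stern2019} proved that $\Phi_i(v,N)=\phi_i(v)$. \citet{lim2021} proved that
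\begin{equation}\label{path}
\Phi_i(v,S)=\E\sum_{t=1}^{\tau_S}\p_iv(X_{t-1},X_t),
\end{equation}
where $X$ is the simple random walk from $\es$ and $\tau_S$ is its hitting time of $S$.

\section{The value on a random coalition graph}\label{model}

Give each undirected edge $e$ a weight $w_e\ge0$. An edge is \emph{open} if its weight is positive. Let $G_w$ be the graph of open edges, let $\cC(S)$ be the component of $S$, and write $\es\conn S$ when $S\in\cC(\es)$. The weighted value of Stern and Tettenhorst is the unique solution on $\cC(\es)$ of
\begin{equation}\label{wpoisson}
\sum_{T\sim S}w_{ST}\big(\Phi^w_i(v,S)-\Phi^w_i(v,T)-\p_iv(T,S)\big)=0,\qquad\Phi_i^w(v,\es)=0.
\end{equation}
It is again given by \eqref{path}, now for the walk whose transition probabilities are proportional to the weights \citep{lim2022}. Indeed, \eqref{wpoisson} says that $\Phi_i^w(v,X_t)$ minus the accumulated contribution of $i$ is a martingale.

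Fix constants $c>1$ and $\Lambda\ge1$. Our assumption on the weights is the following.

\smallskip
\noindent{\bf (R)} The weights are independent and identically distributed, with values in $\{0\}\cup[1,\Lambda]$, and $p:=\PP(w_e>0)\ge c/n$. Their law may depend on $n$.
\smallskip

The case $p=1$ describes unequal willingness to join or leave. The case $\Lambda=1$ describes pure restrictions, that is, bond percolation on $G$. When $p=c/n$, a coalition has $c$ open transitions on average, and an expected fraction of about $e^{-c}$ of all coalitions have none.

\section{Universality of $\Phi$}\label{universal}

Our first main result applies to every game and every coalition.

\begin{theorem}\label{main}
There are $C$ and $n_0$, depending only on $c$ and $\Lambda$, such that the following holds under {\bf (R)} for $n\ge n_0$. For every nonrandom $v\in\cG_N$, $S\subset N$ and $i\in N$, we have $\PP(\es\conn S)\ge1/C$ and
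\[
\E\Big[\big(\Phi_i^w(v,S)-\Phi_i(v,S)\big)^2\ \Big|\ \es\conn S\Big]\le\frac{(\log n)^C}{pn^2}\,\|\p_iv\|_\infty^2 .
\]
In particular, this bounds the mean square deviation of $\Phi_i^w(v,N)$ from the Shapley value $\phi_i(v)$.
\end{theorem}

Since the error is squared before averaging, the theorem describes the payoff on a single typical graph.

\begin{example}[No feasible ordering]
Let $p=c/n$ with $1<c<e$. The expected number of orderings in \eqref{shapley} whose steps are all open is $n!\,p^n$, which tends to zero. (The threshold for their existence is $e/n$; see \citealp{fill1993}.) A value that averages over feasible orderings, in the manner of \citet{faigle1992}, is then undefined with high probability. Yet $N$ is reachable with probability bounded away from zero. When it is, the path integral returns $\phi_i(v)$ with root mean square error at most $n^{-1/2+o(1)}\|\p_iv\|_\infty$.
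\end{example}

In a large voting game a player's value may be of order $1/n$ while her largest marginal contribution is $1$. For such games one wants to control the sum of all the errors. Call $v$ \emph{monotone} if $v(S)\le v(T)$ whenever $S\subset T$. Let $\bar v_m$ be the mean worth of the coalitions of size $m$, and set
\[
\Delta_m=\bar v_m-\bar v_{m-1},\qquad
\kappa(v)=\sum_{m=1}^n\frac{\Delta_m}{\sqrt{\min(m,\,n+1-m)}}.
\]
The numbers $\Delta_m$ sum to $v(N)$. They record when the worth is created in a random ordering. Our second main result reads as follows.

\begin{theorem}\label{total}
There are $C$ and $n_0$, depending only on $c$ and $\Lambda$, such that under {\bf (R)}, for $n\ge n_0$ and every nonrandom monotone $v\in\cG_N$,
\[
\E\Big[\sum_{i\in N}\big|\Phi_i^w(v,N)-\phi_i(v)\big|\ \Big|\ \es\conn N\Big]\le(\log n)^C\,\kappa(v).
\]
\end{theorem}

\begin{example}[Weighted majority games]
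Give the players nonnegative voting weights with sum $1$. Let $v(S)=1$ if the weight of $S$ reaches a quota in $[\delta,1-\delta]$, and $v(S)=0$ otherwise. By Markov's inequality, both $\bar v_m$ and $1-\bar v_{n-m}$ are at most $m/(\delta n)$. Summation by parts gives $\kappa(v)\le4/(\delta\sqrt n)$. For fixed $\delta>0$, the Shapley--Shubik index is therefore recovered with expected total error at most $n^{-1/2+o(1)}$, whatever the voting weights are.
\end{example}

Both theorems come from the Hodge decomposition itself. The error $\Phi_i^w-\Phi_i$ is the expected path integral, on $G_w$, of the divergence-free part of $\p_iv$. This part is called the Shapley residual by \citet{kumar2021}. We show that the integral of any divergence-free flow is controlled, up to a small remainder, by the size of the flow within polylogarithmic distance of the two endpoints.

\section{Sharpness of the rate and the threshold}\label{sharp}

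Below the percolation threshold the grand coalition is rarely reachable. The next result shows that conditioning on this event does not restore the Shapley value. It also gives a lower bound that matches Theorem \ref{main} up to logarithms.

\begin{theorem}\label{lower}
{\rm (a)} Assume {\bf (R)} and $p\le1/2$. Let $v(S)=1$ for all $S\ne\es$. There is $C=C(c,\Lambda)$ such that, for large $n$ and all $i$,
\[
\E\big[(\Phi_i^w(v,N)-\phi_i(v))^2\mid\es\conn N\big]\ge\frac1{Cpn^2}.
\]
{\rm (b)} Let the weights be i.i.d.\ with $p=c_0/n$, where $0<c_0<1$. Let $v(S)=1$ if $\{1,2\}\subset S$, and $v(S)=0$ otherwise. Then
\[
\liminf_{n\to\infty}\ \PP\big(|\Phi_1^w(v,N)-\phi_1(v)|\ge\tfrac12\ \big|\ \es\conn N\big)>0.
\]
\end{theorem}

Nor can the game in Theorem \ref{main} be chosen after the graph. For $S\subset N\setminus\{i\}$, set $v(S)=0$, and let $v(S\cup\{i\})$ be the indicator that the edge from $S$ to $S\cup\{i\}$ is closed. Then $\Phi_i^w=0$, whereas $\phi_i(v)$ has mean $1-p$.

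\section{Conclusion}\label{conclusion}

The axioms of \citet{lim2021} single out $\Phi$ in a symmetric environment. We have shown that, for a game fixed in advance, the same value arises in the limit under the random restrictions {\bf (R)}, and that mean degree one is the threshold. Allowing players to leave thus has a concrete benefit: the path integral recovers the Shapley value on graphs that are too sparse to contain any of Shapley's orderings.

The exponent of the logarithm in our proof is very large, so the bounds are of asymptotic interest. We have not treated the critical regime $pn\to1$, positive weights that are arbitrarily small, or the independent removal of coalitions in place of transitions.

\section{Proof of Theorems \ref{main}, \ref{total} and \ref{lower}}\label{proofs}

Except in the proof of Theorem \ref{lower}(b), we assume {\bf (R)}. Throughout, $n$ is large and $C$ denotes constants depending only on $c$ and $\Lambda$. Put $D=pn$. We also denote coalitions by $x,y,z$, and we write $x\sd j$ for $x\sd\{j\}$. Let $B_R=\{x:|x|\le R\}$, and let $\cE_R$ be the set of edges with both ends in $B_R$. The law of $w$ is invariant under the automorphisms of $G$, which are generated by permutations of $N$ and the translations $x\mapsto x\sd y$.

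A \emph{flow} is a function on oriented edges with $r(y,x)=-r(x,y)$. Inner products of flows count each edge once. Set
\[
\dd f(x,y)=f(y)-f(x),\qquad\dd^*r(x)=\sum_{y\sim x}r(y,x),\qquad\LL_wf=D^{-1}\dd^*(w\,\dd f).
\]
A \emph{scale} is a number $q=\lceil\log n\rceil^a$, where $a\ge2$ is an integer independent of $n$. Powers of scales are scales, and $n^Ce^{-q/C}\to0$. Only finitely many scales will be used.

We use the Harris inequality for monotone events, the Efron--Stein inequality, and the Chernoff and Bernstein bounds \citep{boucheron2013}. We also use three further results.

\smallskip
\noindent(F1) A set of $k$ vertices of $G$ has at least $k(n-\log_2k)$ boundary edges \citep{harper1964}.

\smallskip
\noindent(F2) For each $c'>1$ there is $\alpha>0$ with the following property. For large $m$, in bond percolation on the $m$-cube with parameter at least $c'/m$, a given vertex has a component of size at least $\alpha2^m$ with probability at least $\alpha$ \citep{ajtai1982}.

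\smallskip
\noindent(F3) Let $Y_e$ be independent positive semidefinite $k\times k$ matrices with $\|Y_e\|\le R$ and $\lambda_{\min}(\sum\E Y_e)\ge\mu$. Then $\PP(\lambda_{\min}(\sum Y_e)\le\mu/2)\le ke^{-\mu/(8R)}$ \citep{tropp2012}.

\subsection{Geometry of the random graph}

Following the sprinkling method of \citet{ajtai1982}, write $G_w=G_1\cup G_2$ as a union of independent percolations, where $G_2$ has parameter $n^{-2}$. The parameter of $G_1$ is then at least $(1-1/n)p$. For a small constant $\eps>0$, call $A\subset\cV$ an \emph{$\ell$-trap} if it is connected in $G_w$, satisfies $\ell/D\le|A|\le2^{\eps n}$, and has fewer than $\eps D|A|$ boundary edges in $G_1$.

\begin{lemma}\label{trap}
If $\eps=\eps(c)$ is small enough, a given vertex lies in an $\ell$-trap with probability at most $Ce^{-\eps\ell}$, for every $\ell\ge1$.
\end{lemma}

\begin{proof}
The vertex lies in at most $(en)^{k-1}$ subtrees of $G$ with $k$ vertices. Each is open with probability $p^{k-1}$. For $k\le2^{\eps n}$, the number of boundary edges of its vertex set in $G_1$ is an independent binomial variable, with mean at least $(1-\eps)^2Dk$ by (F1). This number is below $\eps Dk$ with probability at most $\eps^{-\eps Dk}e^{-(1-\eps)^3Dk}$. Traps of size $k$ therefore contribute at most
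\[
\exp\Big(Dk\Big[\frac{1+\log D}{D}+\eps\log\frac1\eps-(1-\eps)^3\Big]\Big).
\]
Since $(1+\log D)/D\le(1+\log c)/c<1$, this is at most $e^{-\eps Dk}$ for small $\eps$. Sum over $k\ge\ell/D$.
\end{proof}

The next lemma is the standard Cheeger--Nash argument; compare \citet{goel2006}.

\begin{lemma}\label{nash}
Consider a continuous-time walk with symmetric rates on a finite graph. Let $U$ be a set of vertices, each with total rate at most $\mu$. Suppose that the rates of the edges leaving $A$ sum to at least $h|A|$ whenever $A\subset U$ and $|A|\le V$. Then the walk killed on leaving $U$ satisfies
\[
p_t^U(x,y)\le2/V+e^{-h^2t/(2\mu)}.
\]
\end{lemma}

\begin{proof}
Let $\cD$ be the Dirichlet form. Suppose $f\ge0$ is supported on at most $V$ points of $U$. Summing over the level sets of $f^2$ and applying Cauchy--Schwarz gives $h\|f\|_2^2\le(2\mu\cD(f))^{1/2}\|f\|_2$. Apply this to $f=(p_t^U(x,\cdot)-1/V)_+$. With $\psi_x(t)=\|p_t^U(x,\cdot)\|_2^2$, we have $\|f\|_2^2\ge\psi_x-2/V$, and hence
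\[
\psi_x'\le-2\cD(f)\le-(h^2/\mu)(\psi_x-2/V).
\]
Integrate, and use $p^U_t(x,y)^2\le\psi_x(t/2)\psi_y(t/2)$.
\end{proof}

For $p=c/n$, a polynomial spectral gap is due to \citet{erde2023}. We need it uniformly in $p$ and with a very small failure probability, so we give a proof.

\begin{proposition}\label{gap}
With probability at least $1-e^{-n^2/C}$, the graph $G_w$ has exactly one component with at least $n^2$ vertices, and all nonzero eigenvalues of $\LL_w$ are at least $n^{-66}$.
\end{proposition}

\begin{proof}
Let $W$ be the union of the components of $G_1$ with at least $n^2$ vertices. The following hold outside an event of probability $e^{-n^2/C}$.

(i) Each $A\subset W$ with $|A|\le2^{\eps n}$ has at least $|A|/n^2$ boundary edges in $G_1$.

(ii) Each component of $G_w-W$ has fewer than $n^2$ vertices.

(iii) Each vertex is within distance $2$ of $W$ in $G$.

By Lemma \ref{trap} we may assume that there are no $n^2$-traps. For (i), split $A$ into its $G_1$-connected pieces. A piece with at least $n^2$ vertices is not a trap, and a smaller piece has at least one boundary edge. If (ii) failed, some $G_w$-connected union of small components of $G_1$ would have size in $[n^2,2n^2]$, and it would be a trap.

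For (iii), fix $\delta>0$ with $(1-\delta)c>1$, and fix a set of $m=\lfloor\delta n\rfloor$ players. Given $x$, change the status of two of these players and let the other $n-m$ players vary freely. This gives $\binom m2$ disjoint subcubes. By (F2), in each subcube independently, the vertex at distance $2$ from $x$ has a $G_1$-component of size at least $n^2$ with probability at least $\alpha$. So (iii) fails with probability at most $2^n(1-\alpha)^{\binom m2}$.

Now fix $G_1$ satisfying (i) and (iii). Let $\Pi$ be the spectral projection of its unweighted Laplacian on $W$ onto the eigenvalues at most $n^{-7}$. Lemma \ref{nash}, with $h=n^{-2}$, $\mu=n$ and $t=n^7$, gives
\[
\Pi(x,x)\le e\,p_t^W(x,x)\le6\cdot2^{-\eps n}.
\]
For each $x$ choose $\hat x\in W$ within distance $2$, taking $\hat x=x$ on $W$. For each edge $e=xy$ of $G$ choose a shortest path in $G$ from $\hat x$ to $\hat y$. These paths have length at most $5$, and each edge lies on at most $n^8$ of them. We can couple $G_2$ with independent Bernoulli variables $\xi_e$ of mean $n^{-50}$ so that $G_2$ contains the path of $e$ whenever $\xi_e=1$. To do so, give each edge a separate coin of probability $n^{-10}$ for each path through it. Define
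\[
Q(f)=\sum_{e=xy}\xi_e\big(f(\hat x)-f(\hat y)\big)^2.
\]
The Laplacian of $G$ has spectral gap $2$. Applying this to $x\mapsto f(\hat x)$ gives $\E Q(f)\ge2n^{-50}\|f\|^2_{\ell^2(W)}$ when $f$ has mean zero on $W$. On the range of $\Pi$, each summand of $Q$ has norm at most $24\cdot2^{-\eps n}$. By (F3), outside an event of probability less than $e^{-n^2}$,
\[
Q(f)\ge n^{-50}\|f\|^2_{\ell^2(W)}\quad\text{for all mean zero $f$ in the range of }\Pi.
\]

Let $\cD(f)$ be the sum of $\dd f(e)^2$ over the open edges. For every $f:\cV\to\R$ we have
\[
Q(f)\le5n^8\cD(f),\qquad Q(f)\le2n^3\|f\|_{\ell^2(W)}^2,\qquad\|f-\Pi f\|_{\ell^2(W)}^2\le n^7\cD(f).
\]
Since $Q(\Pi f)\le2Q(f)+2Q(f-\Pi f)$, we obtain $\|f\|_{\ell^2(W)}^2\le n^{61}\cD(f)$ whenever $f$ has mean zero on $W$. In particular $W$ lies in one component $\cK$ of $G_w$.

By (ii), the rest of $\cK$ consists of pieces with fewer than $n^2$ vertices, and at most $n$ pieces are attached to each vertex of $W$. Cauchy--Schwarz along paths in these pieces gives
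\[
\|f\|^2_{\ell^2(\cK)}\le(1+2n^3)\|f\|^2_{\ell^2(W)}+2n^4\cD(f)\le n^{65}\cD(f).
\]
The other components have fewer than $n^2$ vertices, so their Poincar\'e constants are at most $n^4$. Finally, $w_e/D\ge1/n$ on open edges.
\end{proof}

Together with (F2) and the Harris inequality, the proposition gives
\begin{equation}\label{connect}
\PP(\es\conn S)\ge\alpha^2-e^{-n^2/C}\ge\alpha^2/2\qquad\text{for all }S.
\end{equation}

\subsection{Escape of the walk}

From now on $X$ is the continuous-time walk from $\es$ that crosses $e$ at rate $w_e/D$. Its transition probabilities $p_t$ are symmetric. We use $\PP$ for the joint law of the graph and the walk. Set
\[
\lambda=n^{-140},\qquad t_*=n^{141},\qquad g=(\lambda+\LL_w)^{-1}\delta_\es,\qquad I=D^{-1}w\,\dd g.
\]
Thus $g(y)=\int_0^\infty e^{-\lambda t}p_t(\es,y)\,dt$. Summing the equation for $g$ over a superlevel set shows that $|I|\le1$.

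\begin{lemma}\label{escape}
Let $q$ be a scale.

{\rm (a)} The walk makes at least $q^{12}$ jumps by time $q^9$ with probability at most $e^{-q}$.

{\rm (b)} $\PP\big(|\cC(\es)|\ge q^2/D\text{ and $X$ visits $B_q$ during }[q^9,t_*]\big)\le e^{-q}$.

{\rm (c)} $\sum_e\E I(e)^2\le q^{10}/D$, and $\sum_{e\notin\cE_R}\E I(e)^2\le e^{-q/2}$ for $R=q^{13}$.
\end{lemma}

\begin{proof}
Let $\cB$ be the set of vertices that lie in a $q^2$-trap or have more than $q^2D$ open edges. Then $\PP(\es\in\cB)\le Ce^{-\eps q^2}$. For any translation covariant random field $F$,
\[
\E F(X_t)=\sum_y\E[p_t(\es,y)F(y)]=\sum_y\E[p_t(y,\es)F(\es)]=\E F(\es).
\]
Apply this to the jump rate into $\cB$. It follows that $X$ meets $\cB$ by time $t_*$ with probability at most $(1+\Lambda nt_*)\PP(\es\in\cB)\le e^{-2q}$. Outside $\cB$ the total jump rate is at most $\Lambda q^2$, so a Poisson tail bound gives (a).

Suppose $|\cC(\es)|\ge q^2/D$, and let $U=\cC(\es)\setminus\cB$. Consider a connected $A\subset U$ with $|A|\le2^{\eps n}$. If $|A|\ge q^2/D$, the rates leaving $A$ sum to at least $\eps|A|$. Otherwise $A\ne\cC(\es)$, and they sum to at least $1/D\ge|A|/q^2$. Splitting general sets into connected pieces, we can apply Lemma \ref{nash} with $h=q^{-2}$ and $\mu=\Lambda q^2$. This gives $p_t^U\le e^{-q^3/(3\Lambda)}$ for $t\ge q^9$. The killed walk is therefore in $B_q$ at time $q^9$, or jumps into it during $[q^9,t_*]$, with probability at most
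\[
(1+\Lambda nt_*)(n+1)^{q+1}e^{-q^3/(3\Lambda)}\le e^{-2q}.
\]
This proves (b).

If $|\cC(\es)|<q^2/D$, then $\sum_eI(e)^2\le q^4/D$. In the other case use
\[
\sum_eI(e)^2\le\frac\Lambda D\langle g,\LL_wg\rangle\le\frac\Lambda D\,g(\es),
\]
and note that the mean of $g(\es)$ on this event is at most $q^9+1$ by (b). For the last assertion, symmetry of $p_t$ gives
\[
\sum_{e\notin\cE_R}\E I(e)^2\le\Lambda^2n\sum_{|y|\ge R}\E g(y)^2
=\Lambda^2n\int_0^\infty\!\!\!\int_0^\infty e^{-\lambda(s+t)}\,\PP(|X_s|\ge R,\ X_{s+t}=\es)\,ds\,dt.
\]
By (a) and (b), the probability is at most $2e^{-q}$ when $s+t\le t_*$. The remaining part of the integral is at most $2\lambda^{-2}e^{-n/2}$.
\end{proof}

\subsection{Path integrals of divergence-free flows}

Let $r$ be a nonrandom flow with $\dd^*r=0$. It may take values in $\R$ or in $\R^N$; in the second case $|\cdot|$ is the $\ell^1$ norm. For any $z$, the total flow of $r$ out of each ball about $z$ is zero. The automorphisms fixing $z$ act transitively on the edges leaving that ball. Hence
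\begin{equation}\label{radial}
\sum_{\sigma:\ \sigma z=z}r\circ\sigma=0,\qquad\text{where }(r\circ\sigma)(x,y)=r(\sigma x,\sigma y).
\end{equation}
Define the \emph{corrector}
\[
u=(\lambda+\LL_w)^{-1}b,\qquad b=D^{-1}\dd^*(wr).
\]
Then $u(\es)=\langle I,r\rangle$ and $\|u\|_\infty\le n^{142}\|r\|_\infty$. By symmetry and \eqref{radial}, $\E u(\es)=0$. Moreover, for every $t$,
\begin{equation}\label{dynkin}
u(\es)=\E\Big[e^{-\lambda t}u(X_t)-\sum_{s\le t}e^{-\lambda s}r(X_{s-},X_s)\ \Big|\ w\Big],
\end{equation}
where the sum runs over jump times.

Let $u^e$ be the corrector after $w_e$ is replaced by an independent copy $w_e'$. Subtracting the two equations gives
\[
u(\es)-u^e(\es)=D^{-1}(w_e-w'_e)\,\dd g(e)\,(r-\dd u^e)(e).
\]
In the Efron--Stein inequality we may, by exchangeability, drop the factor $1/2$ and restrict to $w_e>w_e'$. So for real $r$ and any $\cE'\subset\cE$,
\begin{equation}\label{ES}
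\E\big(u(\es)-\E[u(\es)\mid w|_{\cE'}]\big)^2\le\sum_{e\notin\cE'}\E\big[I(e)^2\,(r-\dd u^e)(e)^2\big].
\end{equation}

The following proposition is the main step.

\begin{proposition}\label{local}
For every scale $q$ there are a scale $K$ and random measures $\nu_y$ on $\cE$, $y\in\cV$, with the following properties. They are functions of $w$, equivariant under the automorphisms of $G$. Each $\nu_y$ has mass at most $K$ and is supported within distance $K$ of $y$. For every $y$ and every divergence-free $r$ with $\|r\|_\infty\le1$,
\[
\PP\Big(|u(y)|>\sum_e\nu_y(e)|r(e)|+\frac Kn\Big)\le e^{-q/5}.
\]
\end{proposition}

\begin{proof}
For $M\ge1$, consider the following statement.

\smallskip
\noindent$(*_M)$ For every scale $q$ there is a scale $q'$ such that $\PP(|u(y)|>q'M)\le e^{-q}$ for all $y$ and all divergence-free $r$ with $\|r\|_\infty\le1$.
\smallskip

We show that $(*_M)$ implies the proposition with $KM/n$ in place of $K/n$. Applied with $q^2$ in place of $q$, that conclusion implies $(*_{\max(1,M/n)})$. Since $(*_M)$ is trivial for $M=n^{142}$, finitely many repetitions give $(*_1)$, and one more gives the proposition.

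So assume $(*_M)$ and fix $q$. By translation it suffices to treat $y=\es$. Put
\[
R_0=q^{13},\qquad R_{j+1}=R_j^{13},\qquad t_j=R_j^9\qquad(j=0,1,2).
\]
Let $\cF$ be generated by the weights on $\cE_{R_0}$. The event $\Xi=\{|\cC(\es)|\ge q^2/D\}$ belongs to $\cF$. Outside $\Xi$ take $\nu_\es=|I|$; the required bound then follows from $u(\es)=\langle I,r\rangle$. On $\Xi$, let $\nu_\es(e)$ be the conditional mean, given $\cF$, of the number of crossings of $e$ among the first $R_3$ jumps. This measure is equivariant under permutations, has mass at most $R_3$, and is supported on $\cE_{R_3}$.

Let $\Omega$ be the event that, for each $j=0,1,2$, the walk makes fewer than $R_{j+1}$ jumps by time $t_j$ and avoids $B_{R_j}$ during $[t_j,t_*]$. A component whose size lies between $q^2/D$ and $R_2^2/D$ is a $q^2$-trap. Lemmas \ref{trap} and \ref{escape} therefore give $\PP(\Xi\setminus\Omega)\le e^{-q}$.

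Call a random variable $\zeta$ \emph{negligible} if $\E[|\zeta|;\Xi]\le n^Ce^{-q/4}$. By \eqref{ES}, applied to each coordinate, and Lemma \ref{escape}(c), the difference $u(\es)-\E[u(\es)\mid\cF]$ is negligible. Now use \eqref{dynkin} with $t=t_2$. The number of jumps is dominated by a Poisson variable of mean $\Lambda nt_2$. By Cauchy--Schwarz, the contribution of $\Omega^c$ to the sum in \eqref{dynkin} is negligible. Thus, on $\Xi$,
\begin{equation}\label{reduce}
|u(\es)|\le\sum_e\nu_\es(e)|r(e)|+\big|\E[u(X_{t_2})\mid\cF]\big|+\text{a negligible term}.
\end{equation}
We bound the middle term in four steps.

\smallskip
\emph{Step 1: conditioning on a trajectory.} For a trajectory $\beta$ of finite duration, let $k_e$ be its number of crossings of $e$, and let $\ell_e$ be the time it spends at the two ends of $e$. Given $w$ and the starting point, the density of its sequence of states and jump times is
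\begin{equation}\label{likelihood}
\prod_e(w_e/D)^{k_e}e^{-w_e\ell_e/D}.
\end{equation}
Let $\PP_\beta$ be the law of $w$ tilted by \eqref{likelihood}. It is a product measure. Define
\[
F(\beta)=\E_\beta\big[u(\text{endpoint of }\beta)\big].
\]

Suppose $\beta$ has duration at most $t_2$ and at most $R_3$ jumps. The function $w_e^{k_e}e^{-w_e\ell_e/D}$ is at most $\Lambda^{k_e}$. Its mean is at least $pe^{-\Lambda t_2}$ if $k_e\ge1$. If $k_e=0$, its mean is at least $e^{-\Lambda\ell_e/n}$ by Jensen's inequality. Since $\sum_e\ell_e\le nt_2$,
\[
d\PP_\beta/d\PP\le(\Lambda ne^{\Lambda t_2})^{R_3}e^{\Lambda t_2}\le\exp(R_3^2).
\]
Apply $(*_M)$ with the scale $R_3^3$, and use $|u|\le n^{142}$ on the exceptional event. This yields a scale $q'$ such that
\begin{equation}\label{Fbound}
|F(\beta)|\le q'M\quad\text{for every such $\beta$, with any starting point.}
\end{equation}

\emph{Step 2: discarding the beginning.} Let $\gamma=X|_{[0,t_2]}$ and $\beta=X|_{[t_1,t_2]}$. We claim that $\E[u(X_{t_2})-F(\beta)\mid\cF]$ is negligible.

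Given $\cF$ and $\gamma$, the weights outside $\cE_{R_0}$ have their law under $\PP_\gamma$. Suppose $\gamma$ makes fewer than $R_2$ jumps by time $t_1$. Then $\PP_\gamma$ and $\PP_\beta$ have the same marginals outside $\cE_{R_2}$. Obtain $w^*$ from $w$ by resampling the weights on $\cE_{R_2}$ from $\PP_\beta$. Given $\cF$ and $\gamma$, the law of $w^*$ is $\PP_\beta$, so its corrector $u^*(X_{t_2})$ has conditional mean $F(\beta)$.

Outside $B_{R_2}$ we have $(\lambda+\LL_w)(u-u^*)=0$. Let $\tau$ be the time that elapses from $t_2$ until $X$ next visits $B_{R_2}$. Then
\[
|u-u^*|(X_{t_2})\le2n^{142}\,\E[e^{-\lambda\tau}\mid w,\gamma].
\]
On $\Omega$ we have $\lambda\tau\ge n/2$, so the right side is negligible. The trajectories with at least $R_2$ jumps by time $t_1$ lie in $\Omega^c$, and their contribution is also negligible. The claim follows.

\smallskip
\emph{Step 3: the early players rarely move again.} Let $Y\subset N$ be the union of the coalitions in $B_{R_0}$ visited by $\gamma$. Call $\gamma$ \emph{regular} if it has at most $R_3$ jumps and no player of $Y$ moves during $(t_1,t_2]$. We claim that
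\begin{equation}\label{irregular}
\PP(\Omega,\ \gamma\text{ is not regular}\mid\cF)\le\Lambda R_1t_2/n.
\end{equation}
Let $Y_0$ be the set of players who have moved by time $t_0$. On $\Omega$ we have $Y\subset Y_0$ and $|Y_0|<R_1$. Also, an edge crossed during $(t_1,t_2]$ lies outside $B_{R_1}$, so it was not crossed by time $t_0$. Hence, on the event in \eqref{irregular}, some edge outside $\cE_{R_0}$ with direction in $Y_0$ is crossed for the first time during $(t_0,t_2]$.

Given $\cF$ and the past of the walk, the weight of an uncrossed edge outside $\cE_{R_0}$ has its law tilted by a nonincreasing function. Its conditional mean is thus at most $\Lambda p$, and its conditional crossing rate is at most $\Lambda/n$. The current state has $|Y_0|$ edges with direction in $Y_0$. Integrating the total rate on $\{|Y_0|<R_1\}$ proves \eqref{irregular}.

\smallskip
\emph{Step 4: relabeling the other players.} The density of $\gamma$ given $\cF$ is obtained from \eqref{likelihood} by averaging the factors outside $\cE_{R_0}$. Apply a permutation of $N\setminus Y$ to $\gamma$. This preserves $Y$, regularity, and all visits to $B_{R_0}$. It leaves the factors on $\cE_{R_0}$ unchanged and permutes the others, so it preserves the density. In $\E[F(\beta);\gamma\text{ regular}\mid\cF]$ we may therefore replace $F(\beta)$ by its average $\bar F(\gamma)$ over these permutations.

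Fix a regular $\gamma$, and let $Y'$ be the set of players outside $Y$ who move along it. Then $|Y|,|Y'|\le R_3$. Every state of $\beta$ is the union of a fixed $z\subset Y$ and a subset of $Y'$. Let $\pi$ be a uniform permutation of the whole of $N$, and put
\[
\sigma(x)=z\sd\pi(z\sd x).
\]
This is a uniform automorphism fixing $z$. By invariance of the law of $w$, the number $F(\sigma\beta)$ equals $F(\beta)$ computed for the flow $r\circ\sigma$. As $F$ is linear in the flow, \eqref{radial} shows that $F(\sigma\beta)$ has mean zero over $\pi$.

The trajectory $\sigma\beta$ depends only on $\pi|_{Y'}$. The event $\pi(Y')\cap Y=\es$ has probability at least $1-R_3^2/n$. Conditionally on it, $\pi|_{Y'}$ is a uniform injection into $N\setminus Y$, and the mean of $F(\sigma\beta)$ is exactly $\bar F(\gamma)$. By \eqref{Fbound},
\[
|\bar F(\gamma)|\le2R_3^2q'M/n.
\]

Combining the four steps, the middle term in \eqref{reduce} is at most $(2R_3^2+\Lambda R_1t_2)q'M/n$ plus a negligible term. By Markov's inequality, the probability that $\Xi$ occurs and the negligible terms exceed $1/n$ in total is at most $e^{-q/5}$. This gives the required bound.
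\end{proof}

For a function $f\ge0$ on $\cE$, let $[f]_{x,K}$ be the largest, over $0\le k\le K$, of the averages of $f$ over the edges between the spheres of radii $k$ and $k+1$ about $x$.

\begin{corollary}\label{moments}
There is a scale $K$ such that, for every divergence-free $r$ and every $x$,
\begin{equation}\label{first}
\E|u(x)|\le K\Big([\,|r|\,]_{x,K}+\frac{\|r\|_\infty}{n}\Big).
\end{equation}
If $r$ is real, then also
\begin{equation}\label{second}
\E u(x)^2\le\frac KD\Big([r^2]_{x,K}+\frac{\|r\|_\infty^2}{n^2}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Take $x=\es$ and $\|r\|_\infty=1$. The measure $\E\nu_\es$ is invariant under permutations, so it is constant on the edges between consecutive spheres. Proposition \ref{local} and the bound $|u|\le n^{142}$ give \eqref{first}.

For \eqref{second}, use \eqref{ES} with $\cE'$ empty, recalling that $\E u(\es)=0$. Let $q=\lceil\log n\rceil^2$ and $R=q^{13}$. By Lemma \ref{escape}(c), the edges outside $\cE_R$ contribute at most $n^{-3}$. For $e=yy'\in\cE_R$, apply Proposition \ref{local} with the scale $R^2$ at $y$ and $y'$, in the environment defining $u^e$. Call the resulting measures $\nu_y^e$ and $\nu_{y'}^e$. Since $|\cE_R|\le(n+1)^{R+1}$, the exceptional events contribute at most $n^{-3}$ in total. Outside them, Cauchy--Schwarz gives
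\[
(r-\dd u^e)(e)^2\le K'\big(\langle\delta_e+\nu_y^e+\nu_{y'}^e,\ r^2\rangle+n^{-2}\big)
\]
for a scale $K'$. The measure
\[
\sum_{e=yy'\in\cE_R}\E\big[I(e)^2(\delta_e+\nu_y^e+\nu_{y'}^e)\big]
\]
is invariant under permutations. For some scale $K''$, it is supported on $\cE_{K''}$ and has mass at most $K''/D$, by Lemma \ref{escape}(c). This proves \eqref{second}.
\end{proof}

\subsection{The residual of a game}

Write $v_i=\Phi_i(v,\cdot)$ and $r_i=\p_iv-\dd v_i$. Equation \eqref{poisson} says that $\dd^*r_i=0$. We estimate $r_i$ with an analogue of the multilinear formula of \citet{owen1972}. Let
\[
f_i(x)=v(x\cup\{i\})-v(x\setminus\{i\}),
\]
and let $\chi_i(x)=1$ if $i\in x$ and $\chi_i(x)=-1$ otherwise. Under $\E_\theta$, let $Z$ contain each player independently with probability $\theta$. The semigroup $e^{-s\dd^*\dd}$ sends $f$ to $\E_\theta f(\cdot\sd Z)$, with $\theta=(1-e^{-2s})/2$. Integrating it against $\dd^*\p_iv=\chi_if_i$ gives
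\begin{equation}\label{owen}
v_i(x)=\text{const}+\chi_i(x)\int_0^{1/2}\E_\theta f_i(x\sd Z)\,d\theta.
\end{equation}
The variables $\eta_j=(\mathbf 1_{j\in Z}-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal. Comparing the laws of $Z\sd j$ and $Z$, we get
\begin{equation}\label{score}
\E_\theta f_i(x\sd j\sd Z)-\E_\theta f_i(x\sd Z)=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}\,\E_\theta[\eta_jf_i(x\sd Z)].
\end{equation}

\begin{lemma}\label{residual}
Let $K$ be a scale.

{\rm (a)} For every game, $\|r_i\|_\infty\le2\|\p_iv\|_\infty$ and $[r_i^2]_{x,K}\le10\|\p_iv\|_\infty^2/n$ for all $x$.

{\rm (b)} If $v$ is monotone and $v(N)=1$, then $r=(r_i)_{i\in N}$ satisfies $\|r\|_\infty\le5\sqrt n$ and $[\,|r|\,]_{x,K}\le CK^{3/2}\kappa(v)$ for $x\in\{\es,N\}$.
\end{lemma}

\begin{proof}
The prefactor in \eqref{score} integrates to $1$ over $[0,1/2]$. The inequalities of Bessel and Minkowski give $\sum_{j\ne i}r_i(x,x\sd j)^2\le\|f_i\|_\infty^2$. Also $|r_i(x,x\sd i)|\le2\|f_i\|_\infty$ by \eqref{owen}. A vertex on a sphere of radius at most $K$ has at least $n/2$ outward edges. This proves (a).

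For (b), note that $|\E_\theta f_i(x\sd Z)|=|\E_\theta[\eta_iv(x\sd Z)]|/\sqrt{\theta(1-\theta)}$. By Bessel's inequality, the vector of integrals in \eqref{owen} has Euclidean norm at most $\pi/2$. Hence $\|r\|_\infty\le1+\pi\sqrt n$.

It remains to bound the averages. We treat $\es$; the argument at $N$ is the same after taking complements. Let $S$ be a uniform coalition of size $k\le K$. By \eqref{owen}, the average of $|r|$ between the spheres of radii $k$ and $k+1$ is at most
\begin{equation}\label{average}
\frac2n\sum_i\E\Big[f_i(S)+\int_0^{1/2}\Big(2\E_\theta f_i(S\sd Z)+\sum_j\big|\E_\theta[f_i(S\sd j\sd Z)-f_i(S\sd Z)]\big|\Big)d\theta\Big].
\end{equation}
Here $0\le f_i\le1$. With $\Delta_0=\Delta_{n+1}=0$, the mean of $\sum_if_i$ over the coalitions of size $m$ is
\[
H_m=m\Delta_m+(n-m)\Delta_{m+1}\le n(\Delta_m+\Delta_{m+1}).
\]
Since $\kappa(v)\ge n^{-1/2}$, we may discard errors of size $n^Ce^{-K/3}$.

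For $\theta\le K/n$, bound each difference in \eqref{average} by the sum of its two terms. Except with probability $e^{-K/3}$, the coalitions $S$, $S\sd Z$ and $S\sd j\sd Z$ have size at most $4K$. When $j$ is uniform, each of them is uniform given its size. This range of $\theta$, together with the term $f_i(S)$, contributes at most
\[
\frac{CK}n\max_{m\le4K}H_m\le CK^{3/2}\kappa(v).
\]

For $\theta>K/n$, fix $i$, $S$ and $\theta$. By \eqref{score}, there are signs $s_j$ such that the sum over $j$ in \eqref{average} is at most
\[
\theta^{-1}\E_\theta\Big[f_i(S\sd Z)\,\Big|\sum_js_j(\mathbf 1_{j\in Z}-\theta)\Big|\Big].
\]
Except with probability $3e^{-K/3}$, the inner sum is at most $\sqrt{Kn\theta}$ in absolute value and $|S\sd Z|+1\le4n\theta$. Up to a discarded error, the integrand in \eqref{average} is therefore at most
\[
Cn\sqrt K\ \E_\theta\frac{f_i(S\sd Z)}{\sqrt{|S\sd Z|+1}}.
\]
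Now $|S\sd Z|$ exceeds the binomial variable $|Z\setminus S|$ by a number in $\{0,\dots,k\}$. Each point probability of that binomial variable integrates over $\theta$ to at most $1/(n-k+1)$. So the probability that $|S\sd Z|=m$ integrates to at most $CK/n$. This range of $\theta$ contributes at most
\[
\frac{CK^{3/2}}n\sum_m\frac{H_m}{\sqrt{m+1}}\le CK^{3/2}\kappa(v).\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

Suppose $\es\conn S$. Let $J=w\,\dd\psi$ be the unit current from $\es$ to $S$, defined by $\dd^*J=\delta_S-\delta_\es$. As with $I$, we have $|J|\le1$. Pairing \eqref{wpoisson} with $\psi$ gives
\begin{equation}\label{current}
\Phi_i^w(v,S)=\langle J,\p_iv\rangle,\qquad\Phi_i^w(v,S)-\Phi_i(v,S)=\langle J,r_i\rangle.
\end{equation}

\begin{proof}[Proof of Theorems \ref{main} and \ref{total}]
Let $r$ be either $r_i$ or the vector $(r_i)_{i\in N}$, and let $h$ be the corresponding difference $\Phi^w-\Phi$ on $\cC(\es)$. By \eqref{wpoisson}, $\LL_wh=b$. Thus $h(S)=h_0(S)-h_0(\es)$, where $h_0=\LL_w^{-1}b$ has mean zero on $\cC(\es)$.

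On the event of Proposition \ref{gap}, every function $f$ with mean zero on $\cC(\es)$ satisfies
\[
\|e^{-t\LL_w}f\|_\infty\le\min\big(1,\,2^{n/2}e^{-t/n^{66}}\big)\|f\|_\infty .
\]
For vector-valued $f$ this follows by testing with linear functionals. Hence $\LL_w^{-1}$ and $(\lambda+\LL_w)^{-1}$ have norm at most $n^{67}$ on such functions. We have $h_0-u=\lambda(\lambda+\LL_w)^{-1}\LL_w^{-1}b$ and $\|b\|_\infty\le\Lambda n\|r\|_\infty$. Therefore
\[
|h(S)|\le|u(S)|+|u(\es)|+2\Lambda n^{-5}\|r\|_\infty .
\]
The complementary event has probability at most $e^{-n^2/C}$, and on it $|h(S)|\le n2^n\|r\|_\infty$ by \eqref{current}.

Theorem \ref{main} now follows from \eqref{second}, Lemma \ref{residual}(a) and \eqref{connect}, since $Dn=pn^2$. For Theorem \ref{total} we may assume $v(N)=1$. It then follows from \eqref{first}, Lemma \ref{residual}(b), \eqref{connect} and $\kappa(v)\ge n^{-1/2}$.
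\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Here $\phi_i(v)=1/n$, and $\Phi_i^w(v,N)=J(\es,\{i\})$ by \eqref{current}. These currents sum to $1$. At most $k$ of them are nonzero, where $k$ is the open degree of $\es$. Hence
\[
\sum_i\big(\Phi_i^w(v,N)-\phi_i(v)\big)^2\ge\frac1k-\frac1n.
\]
By \eqref{connect} and Cauchy--Schwarz, $\E[k\mid\es\conn N]\le D+C\sqrt D\le2n/3$. By Jensen's inequality, the conditional mean of the sum is at least $1/(CD)$. By symmetry, each player accounts for a fraction $1/n$ of it.

(b) In this part, constants depend on $c_0$. Building an increasing path greedily gives
\[
\PP(\es\conn N)\ge\prod_{k=1}^n\big(1-(1-p)^k\big)\ge n!\,(p/2)^n\ge(c_0/2e)^n.
\]
An open self-avoiding path of length $l$ starts at $\es$ with probability at most $c_0^l$. Order the self-avoiding paths from $\es$ to $N$ by length, breaking ties in a fixed way, and let $\Gamma$ be the first open one. For a large constant $C_0$, the length of $\Gamma$ is less than $C_0n$ with conditional probability tending to $1$.

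Fix a path $\gamma$ of such a length. A \emph{detour} is an open self-avoiding path of length at least $2$ that joins two vertices of $\gamma$ and uses no edge of $\gamma$. For $x\ne y$ and $l\ge2$, the simple random walk on $G$ goes from $x$ to $y$ in $l$ steps with probability at most $3/n^2$. This is direct for $l=2,3$, and the largest transition probability does not increase with $l$. A given pair of vertices is therefore joined by a detour with probability at most $3n^{-2}/(1-c_0)$. By the Harris inequality, the probability that there is no detour is at least a constant $\delta>0$.

Given that $\gamma$ is open, $\{\Gamma=\gamma\}$ is a decreasing event in the other edges. By the Harris inequality again, there is no detour with probability at least $\delta$ given $\Gamma=\gamma$. A shortest open path has no open chord either. On this event, each edge of $\gamma$ separates $\es$ from $N$, and $J$ is the unit flow along $\gamma$. By \eqref{current}, $\Phi_1^w(v,N)$ is then an integer, while $\phi_1(v)=1/2$.
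\end{proof}

\end{document}
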